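# The Complexity of Stable Inversion for Gain-Switched Piecewise Affine Systems

Claude

*Autonomous unpublished manuscript*

### with Application to Iterative Learning Control

**Abstract.** Stable inversion computes bounded feedforward inputs for models whose inverses are unstable. For piecewise affine (PWA) models, Spiegel et al. reduce it to one forward and one backward recursion by restricting which modes of the inverse may drive the switching. This article measures the cost of lifting that restriction.

The plants studied are stable, controllable, biproper linear systems with rational data whose output gain switches across one hyperplane that misses the origin. Fix such a plant, and suppose its zeros are nonzero, lie on both sides of the unit circle but not on it, and have no nontrivial root of unity as a quotient. For every positive gain ratio other than one, and every hyperplane normal outside three proper subspaces, deciding whether a finite reference has a stable inverse is NP-complete. For simple real zeros of distinct moduli, all but finitely many orientations are classified as polynomial or NP-complete.

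The hard references pass exponentially close to the hyperplane. With $n$ states, horizon $N$ and references of bounded size, an exact inverse can be found in $O(N\eta^{-n})$ operations whenever one with switching margin $\eta$ exists. Under the exponential time hypothesis, this exponent is optimal up to an absolute factor in the worst case. On the NP-complete plants, no polynomial-time learning law converges at a uniform geometric rate unless P = NP.

## I. Introduction

This article determines how far efficient, exact stable inversion extends for a basic class of PWA plants. This section reviews the problem and the prior art, then lists the contributions.

A non-minimum phase model has an unstable inverse, so running the inverse forward generally produces an unbounded input. Stable inversion instead seeks a solution of the inverse dynamics that decays in both time directions. For linear models, the stable modes are propagated forward and the unstable modes backward. Nonlinearities with a small Lipschitz constant are handled by iterating this operation [2].

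Spiegel, Strijbosch, de Rozario, Oomen and Barton [1] extend stable inversion to PWA models and apply it to iterative learning control (ILC). After decoupling the modes, they impose one of two conditions:

- Switching depends only on the stable modes [1, (A10a)].
- Switching depends only on the unstable modes, and every relevant state has a predecessor [1, (A10b)].

Either condition lets one recursion determine the switching sequence. Otherwise the location at a given time may depend on both earlier and later locations, and a horizon of length $N$ has exponentially many candidate sequences. Whether a better algorithm could dispense with the two conditions is not addressed in [1].

The closest lower bounds concern problems in which the model is part of the input. Blondel and Tsitsiklis [3] prove NP-hardness of stability and controllability for systems with two half-spaces and growing dimension. Bazille, Bournez, Gomaa and Pouly [4] reduce subset sum to bounded-time reachability for planar PWA maps with a growing number of pieces. Holden [5] proves intractability of a related boundary value problem for economic models with occasionally binding constraints, when the model is unrestricted. Fixed points of threshold networks with freely chosen weights are also hard to count [6].

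These results leave open the usual feedforward situation, in which one small plant is given and only the reference changes. This article treats that situation for linear plants with a switched output gain. The standing assumptions are rational data, stability, controllability, nonzero feedthrough, a hyperplane that misses the origin, and no zero of modulus 0 or 1. The contributions are as follows.

- **(C1)** Stable inversion is NP-complete for *every* such plant whose switching sees both stable and unstable zeros, provided one explicit scalar is nonzero and no quotient of distinct zeros is a root of unity. Two states and an arbitrarily small gain change suffice.
- **(C2)** For simple real zeros of distinct moduli, all but finitely many hyperplane orientations are classified. Unless P = NP, the tractable ones among them are exactly the two cases of [1] and switching on a single mode.
- **(C3)** An algorithm needing neither switching condition runs in time polynomial in the inverse switching margin. Under the exponential time hypothesis, its exponent is optimal up to an absolute factor for worst-case plants.
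- **(C4)** On the plants of (C1), polynomial-time ILC cannot converge at a uniform geometric rate unless P = NP, even with an exact model.

The use of subset sum follows [4]. The algorithm combines the standard ideas of shadowing [7] and grid abstraction [8]. The main difficulty lies in (C1), where the plant cannot be designed and its fading memory makes recent switching decisions dominate older ones. It is overcome by finding groups of decisions that sustain one another while their lasting effects cancel.

Section II defines the plants. Section III proves (C1) and (C2), Section IV proves (C3), and Section V proves (C4). Section VI lists the cases left open.

## II. System Definition

Norms are maximum norms and the matrix norms they induce. Let $H(v)=1$ for $v\ge0$ and $H(v)=0$ otherwise.

**Definition 1 (Gain-Switched Plant).** A gain-switched plant has state $x_k\in\mathbb R^n$, scalar input and output, and dynamics

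$$
x_{k+1}=Ax_k+Bu_k,\qquad y_k=g^{-\sigma_k}(Cx_k+Du_k),\qquad \sigma_k=H(Px_k-\beta). \tag{1}
$$

It satisfies the following assumptions.

- **(B1)** All data are rational, $A$ is Schur stable, $(A,B)$ is controllable, $D$, $P$ and $\beta$ are nonzero, and $0<g\ne1$.
- **(B2)** No eigenvalue of $\bar A=A-BD^{-1}C$ has modulus 0 or 1.

The eigenvalues of $\bar A$ are called the *zeros*. One further assumption is used where stated.

- **(B3)** No quotient of two distinct zeros is a root of unity.

With $\bar B=BD^{-1}$, the inverse of (1) is

$$
x_{k+1}=\bar Ax_k+\bar Bg^{\sigma_k}y_k,\qquad u_k=D^{-1}(g^{\sigma_k}y_k-Cx_k). \tag{2}
$$

**Definition 2 (Stable Inversion Problem).** Fix a plant. An instance is a list of rationals $r_0,\dots,r_{N-1}$, extended by zero to $\mathbb Z$. A *stable inverse* is a trajectory of (1) with $y=r$ and $x_k\to0$ as $k\to\pm\infty$. The problem is to decide whether one exists.

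This is [1, Def. 3] for finite references. Both locations share $\bar A$ and the forcing has finite support, so (A1)–(A4) and (A7)–(A9) of [1] hold. Only the switching condition (A10) is at issue. By time invariance, references may be placed on any interval.

**Definition 3 (Switching Margin).** A solution of an inverse PWA system has *margin* $\eta$ if, for each $k$, all points within $\eta$ of $x_k$ obey the same affine state update at time $k$ as $x_k$ does.

For (2), it suffices that $|Px_k-\beta|>\|P\|\eta$ whenever $r_k\ne0$.

Let $\Pi_s,\Pi_u$ be the stable and unstable spectral projections of $\bar A$. For $d\in\mathbb Z$, set

$$
K(d)=P\Pi_s\bar A^{d-1}\bar B,\qquad U(d)=-P\Pi_u\bar A^{d-1}\bar B,\qquad
\gamma(d)=\begin{cases}K(d),&d\ge1,\\U(d),&d\le0.\end{cases}
$$

Both $K$ and $U$ are exponential polynomials, that is, sums $\sum_i p_i(d)\lambda_i^d$ with polynomial coefficients. Their sets of roots $\lambda_i$ are denoted $\Lambda_s$ and $\Lambda_u$. These are the zeros that the switching *sees*. Since $(\bar A,\bar B)$ is controllable, $\Lambda_s=\emptyset$ exactly when $P\Pi_s=0$, and likewise for $\Lambda_u$. Also define

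$$
\kappa=P\bar A^{-1}\bar B=K(0)-U(0),\qquad \hat g=\max(g,1/g),\qquad \tau(j)=\sum_{|d|\ge j}|\gamma(d)|.
$$

**Lemma 1 (Convolution Form).** *Put $h[\sigma,y]_k=\sum_j\gamma(k-j)g^{\sigma_j}y_j$. Every bounded trajectory of (1) satisfies $Px=h[\sigma,y]$. Conversely, let $r$ have finite support. If a binary sequence satisfies $\sigma_k=H(h[\sigma,r]_k-\beta)$ on that support, then $r$ has a stable inverse with $Px=h[\sigma,r]$.*

*Proof.* For bounded $v$, the only bounded solution of $x_{k+1}=\bar Ax_k+\bar Bv_k$ is

$$
x_k=\sum_{j<k}\Pi_s\bar A^{k-j-1}\bar Bv_j-\sum_{j\ge k}\Pi_u\bar A^{k-j-1}\bar Bv_j .
$$

Take $v_j=g^{\sigma_j}y_j$. If $y=r$, this solution decays at both ends, and the values of $\sigma$ off the support do not affect it. ∎

Three published facts are used.

- **(F1)** A nonzero exponential polynomial, no quotient of whose distinct roots is a root of unity, vanishes at finitely many integers. This is the Skolem–Mahler–Lech theorem [9, Ch. 2], applied in both time directions.
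- **(F2)** Subset sum asks whether some subset of the positive integers $w_1,\dots,w_p$ sums to $w_0$. A 3-CNF formula with $Z$ variables and clauses in total reduces to an instance with $p\le2Z$ numbers of $Z$ decimal digits, in which $w_0+\dots+w_p$ involves no carries [10, Sec. 7.5].
- **(F3)** The exponential time hypothesis (ETH) implies that, for some $c_0>0$, satisfiability of such formulas cannot be decided in time $O(2^{c_0Z})$ [11].

For a fixed plant, the constructions below take place in one fixed real number field. Arithmetic, sign tests, linear algebra and rational approximation there take polynomial time.

## III. Complexity of Exact Stable Inversion

### A. Tractable Orientations

**Theorem 1 (Polynomial-Time Cases).** *For a gain-switched plant, the stable inversion problem is solvable in polynomial time if (i) $\Lambda_u=\emptyset$, or (ii) $\Lambda_s=\emptyset$ and $\kappa=0$, or (iii) $P$ is a left eigenvector of $\bar A$.*

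*Proof.* In case (i), $\gamma(d)=0$ for $d\le0$. In case (ii), $\gamma(d)=0$ for $d\ge0$. Lemma 1 then determines $\sigma$ by a forward or backward recursion, as in [1].

In case (iii), let $P\bar A=\lambda P$. By case (i), assume $|\lambda|>1$. The scalar $h_k=Px_k$ obeys

$$
h_{k+1}=\lambda h_k+P\bar Bg^{H(h_k-\beta)}r_k .
$$

A stable inverse exists exactly when some $h_0\in\mathbb R$ leads to $h_N=0$. Propagate the set $\mathbb R$ forward, stored as a union of disjoint intervals. Each step cuts at most one interval, so at most $N+1$ arise. Their endpoints have polynomial bit length. ∎

**Remark 1 (Relation to the Switching Conditions).** Case (i) is (A10a). Case (ii) is (A10b), required for all states and references. Indeed, a predecessor of $x_{k+1}$ with switch value $\sigma$ has $Px_k=P\bar A^{-1}x_{k+1}-\kappa g^\sigma r_k$. If $\kappa=0$, exactly one $\sigma$ is consistent. If $\kappa(g-1)r_k>0$ and $P\bar A^{-1}x_{k+1}=\beta+\kappa r_k$, neither is.

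### B. References as Threshold Networks

The lower bounds use the reference to set up a system of threshold conditions.

**Definition 4 (Network).** An *$L$-network* is a finite set $T\subset\mathbb Z$ of nodes at mutual distance at least $L$. Each node has an amplitude $a_t$, a threshold $\theta_t$ and a sign $o_t\in\{\pm1\}$. A pattern $b\in\{0,1\}^T$ has *fields* and *slacks*

$$
f_t(b)=\sum_{j\in T}\gamma(t-j)a_jb_j,\qquad s_t(b)=o_t(2b_t-1)\bigl(f_t(b)-\theta_t\bigr).
$$

Write $s(b)=\min_t s_t(b)$. A switching sequence *displays* the pattern with $b_t=\sigma_t$ where $o_t=1$, and $b_t=1-\sigma_t$ where $o_t=-1$.

**Lemma 2 (Network Realization).** *Suppose integers $d_0\ne0$ and $L>|d_0|$ satisfy*

$$
\gamma(d_0)\ne0,\qquad \tau(L-|d_0|)\le\frac{|\gamma(d_0)|}{16\hat g},\qquad \gamma(0)=0\ \text{ or }\ |\gamma(0)|\ge4\hat g|\gamma(d_0)|. \tag{3}
$$

*Fix a bound on amplitudes and thresholds. There are constants $R,\varepsilon>0$ with the following property. For every $L$-network within that bound and every $\xi\in(0,1]$, there is a rational reference $r$, supported in $T\cup(T-d_0)$ and with $\|r\|\le R$, such that:*

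1. *if some pattern has $s(b)\ge\xi$, then $r$ has a stable inverse with margin $\varepsilon\xi$;*
2. *every bounded trajectory with $\|y-r\|\le\varepsilon\xi$ displays a pattern with $s(b)>-\xi$.*

*The reference is computable in time polynomial in the size of the network data, the diameter of $T$, and $\log(1/\xi)$.*

*Proof.* Each node $t$ receives a small pulse. A helper pulse at $t-d_0$ brings $Px_t$ close to $\beta$.

For a small rational $\varepsilon_0>0$, put $r^\circ_t=\varepsilon_0o_ta_t/(g-1)$. Since $g^\sigma=1+(g-1)\sigma$,

$$
g^{\sigma_t}r^\circ_t=\varepsilon_0(a_tb_t+n_t),
$$

where $n_t$ is bounded and independent of $b$. Let $\sigma^*=H(\gamma(0)\beta/\gamma(d_0)-\beta)$. Put $r^\circ_{t-d_0}=g^{-\sigma^*}\beta q_t/\gamma(d_0)$, where

$$
\sum_{j\in T}\frac{\gamma(t-j+d_0)}{\gamma(d_0)}q_j
=1-\frac{\varepsilon_0}{\beta}\Bigl(\theta_t+\sum_{j\in T}\gamma(t-j)n_j\Bigr),\qquad t\in T. \tag{4}
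$$

Set $r^\circ=0$ elsewhere.

Because $\gamma$ is summable, $\varepsilon_0$ can be chosen independently of the network so that two bounds hold. The right side of (4) is within $1/8$ of 1, and the node pulses contribute at most $|\beta|/8$ to any $h[\sigma,r^\circ]_k$. By (3), the matrix in (4) is within $1/16$ of the identity. Hence $q$ exists, $\|q\|\le6/5$, and $|q_t-1|\le1/8+3/40=1/5$.

Consider $h[\sigma,r^\circ]$ at a helper time, for arbitrary $\sigma$. The other helpers contribute at most $3|\beta|/40$, so all other pulses contribute at most $|\beta|/5$. The helper's own contribution is zero if $\gamma(0)=0$. Otherwise it has the sign of $\gamma(0)\beta/\gamma(d_0)$ and modulus at least $16|\beta|/5$. In both cases,

$$
(2\sigma^*-1)\bigl(h[\sigma,r^\circ]_{t-d_0}-\beta\bigr)\ge\tfrac45|\beta|. \tag{5}
$$

If all helpers have switch value $\sigma^*$, then (4) gives

$$
(2\sigma_t-1)\bigl(h[\sigma,r^\circ]_t-\beta\bigr)=\varepsilon_0s_t(b). \tag{6}
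$$

Let $r$ be a rational approximation of $r^\circ$ within $\varepsilon\xi$, vanishing wherever $r^\circ$ does. If $\|y-r\|\le\varepsilon\xi$ and $\varepsilon$ is small, then

$$
\|h[\sigma,y]-h[\sigma,r^\circ]\|\le2\varepsilon\xi\hat g\,\tau(0)\le\tfrac12\xi\min(\varepsilon_0,|\beta|).
$$

For claim 1, let $\sigma$ display $b$ and equal $\sigma^*$ at the helpers. By (5) and (6), it is consistent, with $|h[\sigma,r]_k-\beta|\ge\min(\varepsilon_0\xi/2,\,3|\beta|/10)$ on the support. Lemma 1 gives the stable inverse, and its margin is at least $\varepsilon\xi$ for small $\varepsilon$.

For claim 2, Lemma 1 and (5) force the helper values to equal $\sigma^*$. Then (6) gives $s(b)\ge-\xi/2$. ∎

### C. Intractable Orientations

This subsection assumes (B3) and one of the following cases.

- **(a)** $\Lambda_s$ and $\Lambda_u$ are nonempty, and $\kappa\ne0$.
- **(b)** $\Lambda_s$ and $\Lambda_u$ are nonempty, and one of them contains zeros of different moduli.
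- **(c)** $\Lambda_s=\emptyset$, $\kappa\ne0$, and $\Lambda_u$ contains zeros of different moduli.

The cases are treated together. A network on $T$ for the kernel $\gamma(-\cdot)$ is a network on $-T$ for $\gamma$, so time may be reversed. After a possible reversal, write $\gamma=\varphi_1+\varphi_2$ on $d\ge1$ and $\gamma=\psi$ on $d\le-1$, with real exponential polynomials $\varphi_1,\varphi_2,\psi$. The roots of $\varphi_1,\varphi_2$ lie inside the unit circle and those of $\psi$ lie outside.

This can be arranged so that $\varphi_1\ne0$, every root of $\varphi_1$ has larger modulus than every root of $\varphi_2$, and

$$
\bigl(\varphi_2\ne0\ \text{ or }\ \gamma(0)\ne\varphi_1(0)\bigr)\quad\text{and}\quad\bigl(\psi\ne0\ \text{ or }\ \gamma(0)\ne0\bigr). \tag{7}
$$

In case (a), take $\varphi_1=K$, $\varphi_2=0$ and $\psi=U$. In cases (b) and (c), orient time so that the side with different moduli is $d\ge1$, and let $\varphi_1$ collect its roots of largest modulus. In case (c), $\gamma(0)=-\kappa\ne0$.

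By (F1), $\gamma(d)\ne0$ for all large $d$. Thus (3) holds for a large $d_0$ and a sufficiently larger $L$. Fix them.

Fix also a minimal realization $\varphi_1(d)=\rho\Phi^de$ of dimension $m$, with real algebraic entries. The matrix $\Phi$ is invertible and Schur stable. Put $e_j=\Phi^{-j}e$, so that $\varphi_1(t-j)=\rho\Phi^te_j$.

The next lemma supplies a group of decisions whose lasting effect through $\varphi_1$ cancels exactly when they all agree.

**Lemma 3 (Cancelling Block).** *There are a finite set $S\subset\mathbb Z_{\le0}$ with spacing at least $L$ and real algebraic numbers $\delta_j$, $j\in S$, such that:*

1. *the vectors $e_j$, $j\in S$, span $\mathbb R^m$;*
2. *for $J\subseteq S$, $\sum_{j\in J}\delta_je_j=0$ if and only if $J=\emptyset$ or $J=S$;*
3. *$\nu_t:=\sum_{j\in S}\gamma(t-j)\delta_j\ne0$ for every $t\in S$.*

*Proof.* Let $\mathcal V$ be the real span of all shifts of $\varphi_1(-\cdot)$, $\varphi_2(-\cdot)$ and $\psi(-\cdot)$, and let $n'=\dim\mathcal V$. The shifts of $\varphi_1(-\cdot)$ span the $m$-dimensional subspace $\mathcal V_1=\{j\mapsto v^\top e_j:v\in\mathbb R^m\}$.

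Choose $2n'+1$ points so that evaluations at any $n'$ of them are independent on $\mathcal V$, and evaluations at any $m$ are independent on $\mathcal V_1$. This can be done one point at a time. For each set of fewer than $n'$ points already chosen, fix a nonzero member of $\mathcal V$ vanishing there. Do the same for $\mathcal V_1$ and $m$. By (F1), a sufficiently negative new point is not a zero of any of these sequences.

Call the resulting set $S$. Any $m$ of its vectors $e_j$ are independent, which proves claim 1.

Let $\mathcal N=\{\delta:\sum_{j\in S}\delta_je_j=0\}$. A vector space over the real algebraic numbers is not a finite union of proper subspaces. It therefore suffices to show that none of the equalities forbidden by claims 2 and 3 holds on all of $\mathcal N$.

For a nonempty proper subset $J$, take $m+1$ points meeting both $J$ and its complement. Their linear dependence lies in $\mathcal N$ and has no zero coefficient. Its partial sum over $J$ is a nontrivial combination of at most $m$ vectors, so it is nonzero.

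Suppose next that $\nu_t$ vanishes on $\mathcal N$. Then some $f\in\mathcal V_1$ has $f(j)=\gamma(t-j)$ for all $j\in S$. At least $n'$ points of $S$ lie on one side of $t$.

- If they precede $t$, then $f=\varphi_1(t-\cdot)+\varphi_2(t-\cdot)$ identically. Comparing roots gives $\varphi_2=0$. Evaluation at $j=t$ gives $\gamma(0)=\varphi_1(0)$.
- If they follow $t$, then $f=\psi(t-\cdot)$ identically. Comparing roots gives $\psi=0$ and $f=0$. Evaluation at $j=t$ gives $\gamma(0)=0$.

Both conclusions contradict (7). ∎

A second block converts linear inequalities into consistency conditions.

**Lemma 4 (Test Block).** *There is an $L$-network on a finite set $E\subset\mathbb Z_{\ge0}$, with a subset $E_0$ of test nodes of threshold zero, such that:*

1. *for some $c_1$, every $z\in\mathbb R^m$ satisfies $\|z\|\le c_1\max_{t\in E_0}o_t\rho\Phi^tz$;*
2. *if arbitrary terms of modulus at most $1/8$ are added to the quantities $f_t-\theta_t$, then only the zero pattern can have $s(b)>-1/4$, and it has slack at least $1/4$ outside $E_0$.*

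*Proof.* By the selection argument of Lemma 3, there are $m+1$ arbitrarily widely spaced times for which any $m$ of the rows $\rho\Phi^t$ are independent. These form $E_0$. Their dependence $\sum_t\pi_t\rho\Phi^t=0$ has no zero coefficient. Put $o_t=\operatorname{sign}\pi_t$. If all $o_t\rho\Phi^tz$ are nonpositive, they must all vanish, so $z=0$. Compactness of the unit sphere gives claim 1.

If $\gamma(0)\ne0$, let $E=E_0$ and $a_t=-o_t/\gamma(0)$. Space the tests so that each receives a field of at most $1/8$ from the others. The slack at $t$ is then $(2b_t-1)(-b_t+\epsilon)$ with $|\epsilon|\le1/4$. It is at most $-3/4$ when $b_t=1$.

If $\gamma(0)=0$, then $\psi\ne0$ by (7). By (F1), some $d_1\ge L$ has $\gamma(d_1)\gamma(-d_1)\ne0$. Give each test $t$ a follower $t'=t+d_1$, with

$$
a_t=\frac1{\gamma(d_1)},\qquad a_{t'}=-\frac{o_t}{\gamma(-d_1)},\qquad o_{t'}=1,\qquad\theta_{t'}=\tfrac12 .
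$$

Space the pairs so that other pairs contribute at most $1/8$ to any field. The follower and test slacks are

$$
(2b_{t'}-1)(b_t-\tfrac12+\epsilon')\quad\text{and}\quad(2b_t-1)(-b_{t'}+\epsilon),\qquad|\epsilon|,|\epsilon'|\le\tfrac14 .
$$

The first is at least $1/4$ if the two bits agree and at most $-1/4$ otherwise. The second is at most $-3/4$ if both bits equal 1. ∎

For a subset sum instance, let $W=\sum_{i=0}^pw_i$ and $\ell=p+\lceil\log_2W\rceil$. All constants below depend only on the plant.

**Lemma 5 (Subset Sum Encoding).** *In polynomial time one can construct an $L$-network of diameter $O(\ell)$, with uniformly bounded amplitudes and thresholds, and a number $\xi\in[2^{-O(\ell)},1]$, with two properties. If the instance is solvable, some pattern has $s(b)\ge\xi$. From any pattern with $s(b)>-\xi$, a solution can be read off.*

*Proof.* Let $\mu=\min_t|\nu_t|$. Let $\mu_0$ and $\mu_1$ be the least and greatest norms of the nonzero partial sums in Lemma 3. Choose an integer $\Delta\ge\operatorname{diam}S+L$ with

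$$
2\|\delta\|\,\tau(\Delta-\operatorname{diam}S)\le\frac\mu8,\qquad \mu_1\sum_{i\ge1}\|\Phi^{i\Delta}\|\le\frac{\mu_0}2. \tag{8}
$$

Put $M=\|\Phi^{-\Delta}\|>1$. Let $\Xi$ be a right inverse of the matrix with columns $e_j$, $j\in S$.

*Item blocks.* For $i=1,\dots,p$, place a block on $S-i\Delta$. Node $j-i\Delta$ has sign $\operatorname{sign}\nu_j$, threshold $\nu_j/2$ and amplitude $\delta_j+\delta^{(i)}_j$, where

$$
\delta^{(i)}=\omega w_i\,\Xi\Phi^{-i\Delta}e
$$

and $\omega>0$ is chosen below. Let $J_i\subseteq S$ index the bits of block $i$ that equal 1. The item nodes store the vector

$$
z(b)=\sum_ta_tb_te_t=\sum_{i=1}^p\Phi^{i\Delta}\sum_{j\in J_i}\delta_je_j+z'(b). \tag{9}
$$

Here $z'(b)$ collects the terms in $\delta^{(i)}$, so $\|z'(b)\|=O(\omega WM^p)$. Take $\omega=2^{-c_2\ell}$, with the integer $c_2$ so large that, for all $i$ and $b$,

$$
\|\delta^{(i)}\|\le\min\Bigl(\|\delta\|,\frac{\mu}{8\tau(0)}\Bigr),\qquad
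\|z'(b)\|+(W+1)\omega\|e\|<\frac{\mu_0}{2M^p}. \tag{10}
$$

Suppose some block is not constant, and let $i$ be the least such index. By Lemma 3 and (8), the double sum in (9) is $\Phi^{i\Delta}$ times a vector of norm at least $\mu_0/2$. Its norm is therefore at least $\mu_0/(2M^p)$. By (10), $\|z(b)-\omega w_0e\|>\omega\|e\|$.

If every block is constant and $I$ indexes the blocks of ones, then $z(b)=\omega\sum_{i\in I}w_i\,e$. Consequently,

$$
\|z(b)-\omega w_0e\|<\omega\|e\|\quad\Longrightarrow\quad\text{all blocks are constant and }\sum_{i\in I}w_i=w_0. \tag{11}
$$

*Test block.* Choose rationals $0<\alpha_2<\alpha_1$ lying above the root moduli of $\varphi_2$ and below those of $\varphi_1$. Place the network of Lemma 4 on $k_*+E$. The item nodes contribute to the field at $k_*+t$ the amount

$$
\rho\Phi^{k_*+t}z(b)+\epsilon_t(b),\qquad|\epsilon_t(b)|\le\xi:=c_3\alpha_2^{k_*},
$$

where $\epsilon_t$ is the contribution of $\varphi_2$ and $c_3>0$ is a rational constant. For $t\in E_0$, change the threshold of node $k_*+t$ to $\omega w_0\rho\Phi^{k_*+t}e+2o_t\xi$. When the test block carries the zero pattern, the slack of this node is

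$$
2\xi-o_t\epsilon_t(b)-o_t\rho\Phi^t\Phi^{k_*}\bigl(z(b)-\omega w_0e\bigr). \tag{12}
$$

Take $k_*=c_4\ell\ge L$, with the integer $c_4$ so large that:

- the item field and the threshold change total at most $1/8$ at each node of the test block;
- $\xi\le\min(1,\mu)/4$;
- $4c_1\xi\|\Phi^{-k_*}\|<\omega\|e\|$.

The last requirement can be met because $\xi\|\Phi^{-k_*}\|=O((\alpha_2/\alpha_1)^{k_*})$. The stated size bounds follow.

*Solvable instances.* Set the blocks of a solution to one and all other bits to zero. Without perturbations or other blocks, an item node has slack $|\nu_j|/2$. By (8) and (10), its actual slack is at least $\mu/4$. Followers have slack at least $1/4$. Tests have slack at least $\xi$ by (12). Thus $s(b)\ge\xi$.

*Decoding.* Suppose $s(b)>-\xi$. By Lemma 4, the test block carries the zero pattern. By (12),

$$
o_t\rho\Phi^t\Phi^{k_*}\bigl(z(b)-\omega w_0e\bigr)\le4\xi\qquad(t\in E_0).
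$$

Lemma 4 now gives $\|z(b)-\omega w_0e\|\le4c_1\xi\|\Phi^{-k_*}\|<\omega\|e\|$, and (11) applies. ∎

**Theorem 2 (NP-Completeness for a Fixed Plant).** *For every gain-switched plant satisfying (B3) and one of (a)–(c), the stable inversion problem is NP-complete. Under ETH, there is a plant-dependent $c>0$ such that it cannot be decided in time $2^{cN}$ times a polynomial in the input size.*

*Proof.* The values of $\sigma$ on the support of $r$ form a certificate, checked by Lemma 1. Lemmas 2 and 5 turn a subset sum instance into a reference with $N=O(\ell)$ that has a stable inverse exactly when the instance is solvable. The instances of (F2) have $\ell=O(Z)$, so (F2) and (F3) give both lower bounds. ∎

Under ETH, enumerating all $2^N$ switching sequences is therefore optimal up to a constant in the exponent.

If a plant satisfying (B3) has zeros on both sides of the unit circle, case (a) omits only three proper subspaces of normals: $P\Pi_s=0$, $P\Pi_u=0$ and $P\bar A^{-1}\bar B=0$. Every orientation covered by [1] is then a limit of NP-complete orientations.

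**Corollary 2.1 (Classification for Real Zeros).** *Suppose the zeros of a gain-switched plant are simple, real and of distinct moduli, with $n_s$ stable and $n_u$ unstable. Apart from at most $n_sn_u$ normals $P$, counted up to scale, the problem is polynomial in the cases of Theorem 1 and NP-complete in all others.*

*Proof.* Assumption (B3) holds. A normal that sees only one zero is a left eigenvector. Hence Theorems 1 and 2 leave only the case $|\Lambda_s|=|\Lambda_u|=1$ with $\kappa=0$.

There $P$ is a combination of two left eigenvectors. By controllability, neither annihilates $\bar A^{-1}\bar B$. So $\kappa=0$ determines $P$ up to scale for each of the $n_sn_u$ pairs. ∎

**Remark 2 (A Two-State Example).** Consider the three-tap filter

$$
y_k=g^{-\sigma_k}\bigl(u_k-\tfrac52u_{k-1}+u_{k-2}\bigr),\qquad\sigma_k=H(p_1u_{k-1}+p_2u_{k-2}-1).
$$

With state $(u_{k-1},u_{k-2})$, its zeros $2$ and $1/2$ have eigenvectors $(2,1)$ and $(1,2)$, and $\kappa=-p_2$. The problem is NP-complete whenever $p_2(2p_1+p_2)(p_1+2p_2)\ne0$. For instance, one may take $p_1=0$, $p_2=1$ and $g=1.01$.

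**Remark 3 (Existence Verification).** In [1, Sec. IV-B], backward propagation is proposed as an existence test when switching depends only on unstable modes and the predecessor condition has not been checked. Each single step can be solved completely, but a dead end may result from an earlier choice of predecessor. By case (c), no polynomial-time selection or backtracking rule yields a complete test unless P = NP. An example is $y_k=g^{-\sigma_k}(u_k-5u_{k-1}+6u_{k-2})$ with $\sigma_k=H(u_{k-2}-1)$, for which $\Lambda_u=\{2,3\}$ and $\kappa=-1/6$.

## IV. Stable Inversion with a Switching Margin

The solutions constructed in Section III have exponentially small margins. This section shows that the margin governs the cost of inversion.

### A. Inversion without Switching Restrictions

The algorithm applies beyond Definition 1. Consider an explicit inverse with $n$ states,

$$
x_{k+1}=\bar A_qx_k+F_{q,k}\quad\text{for }x_k\in Q_q,\qquad 0\le k<N. \tag{13}
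$$

The finitely many polyhedral locations $Q_q$ and matrices $\bar A_q$ are fixed. The forcing, which contains the reference, satisfies $\|F_{q,k}\|\le R$.

**Theorem 3 (Inversion with a Margin).** *Suppose one change of basis gives $\bar A_q=\operatorname{diag}(A^s_q,A^u_q)$ for all $q$. Suppose also that the families $\{A^s_q\}$ and $\{(A^u_q)^{-1}\}$ are exponentially stable under arbitrary switching. Impose $x^s_0=0$ and $x^u_N=0$. Given $\eta\in(0,R]$, an algorithm using $O(N(R/\eta)^n)$ arithmetic, comparison and rounding operations either returns an exact solution of (13) or certifies that none has margin $\eta$.*

*Proof.* Work in the decoupling basis, which changes $R$ and $\eta$ by constant factors. For any prescribed location sequence, the linear boundary value problem has a unique solution, obtained by one forward and one backward recursion. By the stability assumption, its norm is at most a constant $\Gamma\ge1$ times the norm of the forcing.

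Let $M=1+\max_q\|\bar A_q\|$ and $\epsilon=\eta/(2\Gamma M)$. Form a graph with layers $0,\dots,N$, each consisting of the points of $\epsilon\mathbb Z^n$ of norm at most $\Gamma R+\epsilon$. Join $\hat x\in Q_q$ in layer $k$ to $\hat x'$ in layer $k+1$ if both of the following hold:

- all points within $\eta/2$ of $\hat x$ share its update at time $k$;
- $\|\hat x'-\bar A_q\hat x-F_{q,k}\|\le M\epsilon$.

The graph has $O(N(R/\eta)^n)$ vertices and bounded out-degree. Search it for a path from $\hat x^s_0=0$ to $\hat x^u_N=0$.

Rounding a solution of margin $\eta$ gives such a path. Conversely, given a path, solve the linear problem for its location sequence. The difference between this solution and the path solves the same linear problem with forcing at most $M\epsilon$. It is therefore at most $\Gamma M\epsilon=\eta/2$. By the first edge condition, the prescribed updates are the true ones along the solution. ∎

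For a gain-switched plant, these boundary conditions are equivalent to those of Definition 2.

### B. Optimality of the Exponent

**Theorem 4 (Dependence on Dimension).** *Assume ETH. There is an absolute $c>0$ such that, for every $n\ge2$ not divisible by 3, some gain-switched plant with $n$ states has the following property. Given $r$, a bound $R\ge\|r\|$, and the promise that a stable inverse with a given margin $\eta\le R$ exists, no algorithm finds the switching sequence of a stable inverse in time $(R/\eta)^{cn}$ times a polynomial in the input size.*

*Proof.* The construction stores $n-1$ partial sums at once, each to low precision.

*Plant.* Choose a rational $\alpha\in(0,1)$ with $\alpha^{6n^2}\ge1/2$. Choose an integer $\lambda\ge\max\{64n,\ 64+32/(1-\alpha)\}$. Put

$$
\gamma(d)=\lambda^d\quad(d\le0),\qquad\gamma(d)=\lambda^{-2}\alpha^d\bigl(\mathbf 1_{n\mid d}-\tfrac1n\bigr)\quad(d\ge1).
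$$

The transform $\sum_d\gamma(d)z^{-d}$ is strictly proper of degree $n$, with rational coefficients. Let $(\bar A,\bar B,P)$ be a rational minimal realization. Take $B=\bar B$, $D=\beta=1$ and $g=2$. Choose $C$ so that $A=\bar A+\bar BC$ is nilpotent.

Then (B1) and (B2) hold, and (B3) is not needed. Since

$$
\tau(2)\le\lambda^{-2}\Bigl(2+\frac1{1-\alpha}\Bigr)\le\frac1{32\lambda},
$$

condition (3) holds with $d_0=-1$ and $L=3$.

*Instance.* Split the digits in (F2) into $n-1$ groups of at most $\lceil Z/(n-1)\rceil$ digits, and append a zero component. Because there are no carries, this gives an equivalent subset sum problem for nonnegative vectors $w_0,\dots,w_p\in\mathbb Z^n$. Every component of their sum is at most $W=10^{\lceil Z/(n-1)\rceil}$.

Index components by residues $\iota$ modulo $n$, and write $\langle v\rangle$ for the mean component of $v$. Let $\omega=1/(16nW)$.

*Network.* Use the first $(2p+1)n$ nonnegative multiples of 3 as nodes, all with sign $+1$. Divide them into consecutive groups of $n$. Each group contains every residue once. Group $2i-1$ is item block $i$ and starts at $t_i=6n(i-1)$. Group $2i$ is its guard, and the last group is the readout. A node $t$ of residue $\iota$ has the following data.

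| Node | Amplitude $a_t$ | Threshold $\theta_t$ |
|---|---|---|
| Item block $i$ | $\alpha^t(\alpha^{-t_i}+\omega w_{i,\iota})$ | $a_t/2$ |
| Guard | $-1$ | $\lambda^{-2}/(4n)$ |
| Readout | $-1$ | $\lambda^{-2}\alpha^t\omega\bigl(w_{0,\iota}-\langle w_0\rangle+\frac1{2n}\bigr)$ |

Item amplitudes lie in $[1/2,2]$. Each node receives at most $2\tau(2)\le1/8$ from all other nodes. Hence item nodes always have slack at least $1/8$. A guard or readout node with bit 1 has slack at most $-1/2$, so assume that all those bits are zero.

*Guards.* Earlier item nodes contribute $\lambda^{-2}\alpha^t(z_\iota-\langle z\rangle)$ to the field at $t$. Here $z_\iota$ is the sum of $\alpha^{-j}a_jb_j$ over earlier item nodes of residue $\iota$.

The terms containing $\omega$ change $z_\iota-\langle z\rangle$ by at most $\omega W=1/(16n)$. The remaining terms of a constant block cancel in this difference. Later nodes contribute at most $4\lambda^{-3}\le\lambda^{-2}/(16n)$ to the field.

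Let $b^{(i)}$ be the bit vector of block $i$. If all earlier blocks are constant, the guard of block $i$ therefore has slacks

$$
\lambda^{-2}\Bigl(\frac1{4n}-\alpha^{t-t_i}\bigl(b^{(i)}_\iota-\langle b^{(i)}\rangle\bigr)+\epsilon_t\Bigr),\qquad|\epsilon_t|\le\frac1{8n}.
$$

If block $i$ is constant, all of these are at least $\lambda^{-2}/(8n)$. Otherwise some $\iota$ has $b^{(i)}_\iota-\langle b^{(i)}\rangle\ge1/n$. Since $\alpha^{t-t_i}\ge1/2$, that slack is at most $-\lambda^{-2}/(8n)$.

*Readout.* Suppose all blocks are constant, with $I$ indexing the blocks of ones. Put $v=\sum_{i\in I}w_i-w_0$. The readout slacks are

$$
\lambda^{-2}\alpha^t\omega\Bigl(\frac1{2n}-(v_\iota-\langle v\rangle)\Bigr).
$$

Let $\xi=\lambda^{-2}\alpha^{6n(p+1)}\omega/(2n)$. If $v=0$, all these slacks are at least $\xi$. Otherwise $v$ is a nonconstant integer vector, because one component is zero. Then some $v_\iota-\langle v\rangle\ge1/n$, and that slack is at most $-\xi$.

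*Conclusion.* Solvable instances admit a pattern with $s(b)\ge\xi$, and every pattern with $s(b)>-\xi$ gives a solution. Lemma 2 yields a reference of polynomial size. With $\eta=\varepsilon\xi$,

$$
R/\eta=O(2^{p/n}W)=O(2^{9Z/n}),
$$

where the implied constants depend only on $n$. Run the supposed algorithm up to its time bound and check the displayed subset. For $c=c_0/10$, this decides satisfiability in time $2^{0.9c_0Z}\operatorname{poly}(Z)$, contrary to (F3). ∎

### C. Practical Considerations

For a fixed plant, the hardness in Theorem 2 depends on high precision. By Theorem 3, references admitting an inverse-polynomial relative margin are invertible in polynomial time. If a solution with positive margin exists but the margin is unknown, $\eta$ may be halved until the search succeeds.

The two recursions of [1] need $O(N)$ operations regardless of the margin. Theorems 2 and 4 show what their switching conditions buy: without them, the worst-case cost grows as $(R/\eta)^{\Theta(n)}$ under ETH, up to polynomial factors.

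## V. Application to ILC

ILC seeks small tracking error through repeated trials. The second claim of Lemma 2 transfers the lower bound to this approximate goal.

**Theorem 5 (High-Accuracy Tracking).** *Fix a plant covered by Theorem 2. Unless P = NP, no algorithm does the following for all finite rational references $r$ that have a stable inverse and all integers $j\ge1$. In time polynomial in $j$ and the size of $r$, it lists rational inputs $u_{-J},\dots,u_J$ which, applied from rest and followed by zeros, give $\sup_k|y_k-r_k|\le2^{-j}$.*

*Proof.* Construct $r$ from a subset sum instance by Lemmas 2 and 5. Choose $j=O(\ell)$ with $2^{-j}\le\varepsilon\xi$, and run the algorithm up to its time bound. Simulate (1) exactly with the returned input and read the displayed pattern.

The trajectory is bounded because $A$ is Schur stable. If the instance is solvable, Lemmas 2 and 5 show that the pattern gives a solution. Checking that solution decides subset sum in polynomial time. ∎

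Inputs of the required accuracy do exist for the solvable instances in this proof. Truncating the stable inverse outside $[-J,J]$ perturbs the state by $2^{-\Omega(J-N)}$. For a suitable $J=O(N+j)$, the margin preserves every switch on the support of $r$. Off the support, the output is small under either gain.

Now consider a learning law whose first $j$ trials can be simulated in time polynomial in $j$ and the size of $r$. Suppose its peak error on every stably invertible reference were at most $c\|r\|\vartheta^j$, with $c$ and $\vartheta<1$ depending only on the plant. This would be an algorithm of the kind excluded by Theorem 5. Thus, unless P = NP, no such law has this guarantee, even with an exact model and no noise. This is a worst-case statement and does not conflict with the fast convergence observed in the simulations of [1].

## VI. Conclusion

This article has shown that an arbitrarily small switched gain makes exact stable inversion NP-complete for a fixed plant satisfying (B1)–(B3), whenever the plant has both stable and unstable zeros and the hyperplane normal is generic. For simple real zeros of distinct moduli, the cases of [1] and single-mode switching account for every tractable orientation, apart from finitely many undecided ones, unless P = NP. A switching margin restores tractability, with a worst-case exponent that is linear in the state dimension under ETH.

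Several cases remain open. The simplest is a hyperplane that sees one stable and one unstable zero with $\kappa=0$, such as $p_2=0$ in Remark 2. Another is a hyperplane that sees only one complex pair of unstable zeros, with $\kappa\ne0$. The lower bounds also use the discontinuity of the gain and the assumption $\beta\ne0$. They make no claim about continuous PWA plants or hyperplanes through the origin.

## References

[1] I. A. Spiegel, N. Strijbosch, R. de Rozario, T. Oomen, and K. Barton, "Stable inversion of piecewise affine systems with application to feedforward and iterative learning control," *IEEE Trans. Autom. Control*, 2024, doi:10.1109/TAC.2024.3382340; arXiv:2404.09845.

[2] S. Devasia, D. Chen, and B. Paden, "Nonlinear inversion-based output tracking," *IEEE Trans. Autom. Control*, vol. 41, no. 7, 1996.

[3] V. D. Blondel and J. N. Tsitsiklis, "Complexity of stability and controllability of elementary hybrid systems," *Automatica*, vol. 35, no. 3, 1999.

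[4] H. Bazille, O. Bournez, W. Gomaa, and A. Pouly, "On the complexity of bounded time and precision reachability for piecewise affine systems," arXiv:1601.05353, 2016.

[5] T. D. Holden, "Computation of solutions to dynamic models with occasionally binding constraints," working paper, 2016, doi:10.5281/zenodo.59197.

[6] P. Floréen and P. Orponen, "On the computational complexity of analyzing Hopfield nets," *Complex Systems*, vol. 3, 1989.

[7] K. Palmer, *Shadowing in Dynamical Systems: Theory and Applications*. Kluwer, 2000.

[8] G. Pola, A. Girard, and P. Tabuada, "Approximately bisimilar symbolic models for nonlinear control systems," *Automatica*, vol. 44, no. 10, 2008.

[9] G. Everest, A. van der Poorten, I. Shparlinski, and T. Ward, *Recurrence Sequences*. American Mathematical Society, 2003.

[10] M. Sipser, *Introduction to the Theory of Computation*, 3rd ed. Cengage, 2013.

[11] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, no. 4, 2001.
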